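# THE PRICE OF TRACKING A RANDOM WALK WITH UNKNOWN AND ARBITRARILY VARYING DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $d$-dimensional random walk with isotropic increments is observed in Gaussian noise of known variance. The variance of the increments is unknown and may change arbitrarily at every step. We ask how much larger the cumulative mean square error must be than that of the Kalman filter which knows all these variances. The optimal factor is bounded in the horizon $T$, and it equals $1+\Theta(d^{-2/3})$ as soon as $T\ge 18d^{2/3}$. For $d=1$ it is at least 3 as $T\to\infty$. Our algorithm attaining the optimal order is not computationally efficient, but a mixture of dyadic window means attains a constant factor with $O(d\log t)$ operations at time $t$. If the covariance matrices are also arbitrary, the factor for long horizons lies between $d+2$ and $d+O(d^{1/3})$.

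## 1. INTRODUCTION

A tracking algorithm must decide how fast to forget. Le Calvez, Delyon and Juditsky [1] consider a random walk whose drift $\gamma$, meaning the size of its increments, is constant and unknown. They never estimate $\gamma$. Instead they select a dyadic window by a rule of Lepskii's type [2]. Such a rule still makes sense if $\gamma$ changes at every step and cannot be estimated at all. Can anything then compete with the Kalman filter?

We therefore study the model

$$\theta_t=\theta_{t-1}+\gamma_t w_t\quad(t\ge2),\qquad y_t=\theta_t+e_t\quad(t\ge 1).\tag{1}$$

The vector $\theta_1\in\mathbb R^d$ and the scalars $\gamma_t$ are deterministic and unknown, with no bound or regularity imposed. The $w_t$ are centered and uncorrelated, with covariance $I$. The noise $(e_t)$ is independent of $(w_t)$ and i.i.d. $\mathcal N(0,\sigma_e^2I)$. We suppose $\sigma_e$ known and rescale it to 1.

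When the $\gamma_t$ are known, the best linear unbiased estimator is the Kalman filter. It starts from $\theta_1^*=y_1$, $p_1=1$ and follows

$$\theta^*_t=\theta^*_{t-1}+p_t(y_t-\theta^*_{t-1}),\qquad p_t=\frac{p_{t-1}+\gamma_t^2}{1+p_{t-1}+\gamma_t^2}.\tag{2}$$

Its mean square error is $dp_t$. For an estimator $\hat\theta_t=\hat\theta_t(y_1,\dots,y_t)$ we put

$$R_T(\hat\theta)=\sum_{t\le T}E\|\hat\theta_t-\theta_t\|^2,\qquad S=\sum_{t\le T}p_t .$$

The price of not knowing the drift is

$$\rho(d,T)=\inf_{\hat\theta}\ \sup_{\theta_1,(\gamma_t)}\ \frac{R_T(\hat\theta)}{dS},$$

where $(w_t)$ is taken Gaussian. Our upper bounds do not need this last restriction.

Earlier guarantees are of other kinds. Recent window selection rules allow arbitrary changes [3, 4], but their bounds contain logarithms of the horizon or of the confidence level. Cumulative bounds are known for signals of bounded variation [5] and for piecewise constant signals [6]. The Kalman filter of a time-invariant system can be learned with polylogarithmic regret [7]. Closest to our model are [8], which tracks the variances by a variational method, and [9], which obtains regret $O(\sqrt{kT\log T})$ for $k$ switches among finitely many given variances.

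Since $S$ can be anywhere between order $\log T$ and order $T$, these guarantees do not give a bounded ratio. To our knowledge it was not known whether $\sup_T\rho(d,T)$ is finite, even for $d=1$. We prove that, for absolute constants $c,C>0$,

$$1+c\,d^{-2/3}\le\rho(d,T)\le 1+C\,d^{-2/3}\qquad (T\ge 18d^{2/3}).$$

One algorithm gives the upper bound for all $T$ at once. We also show that the sum over time is essential: at a single time, a logarithm cannot be avoided in fixed dimension.

## 2. WINDOWS VS GAINS

Call $N_t=1/p_t$ the memory of the Kalman filter. By (2),

$$N_1=1,\qquad 1<N_t\le N_{t-1}+1\quad(t\ge2).\tag{3}$$

The memory can collapse in one step, but it is rebuilt slowly. Thus every abrupt change is also costly for the Kalman filter, and this cost will pay for finding the change.

**Windows.** A convex combination $\sum_{s\le t}\alpha_sy_s$ with nonrandom weights has mean square error

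$$d\sum_{s\le t}\alpha_s^2+d\sum_{j=1}^{t-1}\gamma_{t-j+1}^2A_j^2,\qquad A_j=\alpha_1+\dots+\alpha_{t-j}.\tag{4}$$

These two terms are the "noise" and the "bias" of [1]. For the Kalman filter and $j<N_t$, the inequality $N_{t-i}\ge N_t-i$ gives

$$A_j=\prod_{i=0}^{j-1}(1-p_{t-i})\ge 1-j/N_t .$$

For the mean $\bar y_t(h)$ of the last $h$ observations, $A_j=(1-j/h)_+$. If $h\le N_t$, its bias is therefore at most that of the Kalman filter, and

$$E\|\bar y_t(h)-\theta_t\|^2\le d\,(1/h+p_t).\tag{5}$$

**Gains.** Let $f_1=y_1$ and $f_t=f_{t-1}+q_t(y_t-f_{t-1})$, with nonrandom gains $q_t\in[0,1]$. The innovations $\nu_t=y_t-\theta^*_{t-1}$ are uncorrelated, with covariance $I/(1-p_t)$, and $\theta_t^*-\theta_t$ is uncorrelated with $\nu_2,\dots,\nu_t$. Since

$$f_t-\theta^*_t=(1-q_t)(f_{t-1}-\theta^*_{t-1})+(q_t-p_t)\nu_t,$$

we obtain

$$R_T(f)=dS+d\sum_{s=2}^TH_s\frac{(q_s-p_s)^2}{1-p_s},\qquad H_s=\sum_{t=s}^T\prod_{j=s+1}^t(1-q_j)^2.\tag{6}$$

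If $q_j\ge p_j$ for all $j\le T$, then (3) gives $\prod_{j=s+1}^t(1-q_j)\le N_s/(N_s+t-s)$. Hence

$$H_s\le 1+N_s.\tag{7}$$

**A scale for the gains.** Define $x_t\ge0$ by $N_t=\cosh^2x_t$, so that $e^{x_t}=\sqrt{N_t}+\sqrt{N_t-1}$. With $N=N_{t-1}$, (3) yields

$$x_t-x_{t-1}\le e^{x_t-x_{t-1}}-1\le\frac{\sqrt{N+1}-\sqrt{N-1}}{\sqrt N}\le 2p_{t-1}.$$

As $x_1=0\le x_T$, the downward moves of $x$ total no more than its upward moves. Thus

$$\sum_{t=2}^T|x_t-x_{t-1}|\le 4S.\tag{8}$$

Finally, let $q=1/\cosh^2z$ with $0\le z\le x_s$ and $s\ge2$. On $[z,x_s]$ the derivative of $1/\cosh^2$ is bounded in absolute value by $2q\tanh x_s=2q\sqrt{1-p_s}$. Therefore

$$\frac{(q-p_s)^2}{1-p_s}\le 4q^2(x_s-z)^2.\tag{9}$$

## 3. THE ALGORITHMS

Both algorithms average linear filters $f^\kappa$ indexed by a code $\kappa$ with prior law $\pi$.

The code contains a random partition of time, drawn as in partition tree weighting [10]. Start from the integer intervals $[2^i,2^{i+1})$, $i\ge0$, called roots. Each interval that is not a singleton is kept with probability $1/2$. Otherwise it is split into halves, which are treated independently in the same way. The final intervals are called cells.

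* **Algorithm A.** The code is the partition. On a cell of length $h$ we take $f_t^\kappa=\bar y_t(h)$.
* **Algorithm B.** Put $\varepsilon=d^{-1/3}$. The code also gives each cell $I$ an integer $k_I$. The first cell $\{1\}$ receives 0. The differences between successive cells are independent and equal $j\in\mathbb Z$ with probability $2^{-|j|}/3$. The filter $f^\kappa$ uses the gain $1/\cosh^2(\varepsilon k_I)$ on $I$.

Let $q_t^\kappa$ be the weight of $y_t$ in $f_t^\kappa$. Then

$$r_t^\kappa=\|y_t-f_t^\kappa\|^2+2dq_t^\kappa-d$$

satisfies $Er_t^\kappa=E\|f^\kappa_t-\theta_t\|^2$. With $\lambda=1/20$, the estimator is

$$\hat\theta_t=\int f_t^\kappa\,\pi_t(d\kappa),\qquad \pi_t(d\kappa)\propto\exp\Big(-\lambda\sum_{s\le t}r_s^\kappa\Big)\pi(d\kappa).\tag{10}$$

Under $\pi$ the length of the current cell is a Markov chain, so Algorithm A needs only one weight per dyadic length. At time $t\ge2$, let $2^u$ be the largest power of two dividing $t$.

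1. Pool the weights of the lengths $h\le 2^u$, whose cells have just ended.
2. Share this mass among $2^u,2^{u-1},\dots,2,1$ in the proportions $\frac12,\frac14,\dots,2^{-u},2^{-u}$. If $u=0$, it stays at length 1.
3. Multiply each weight by its factor $e^{-\lambda r_t}$, normalize, and average the window means.

With the partial sums of $y$ stored, this takes $O(d\log t)$ operations. We know no efficient implementation of Algorithm B.

## 4. UPPER BOUNDS FOR THE MEAN SQUARE ERROR

**Theorem 1.** *In model (1), for all $d$, $T$, $\theta_1$ and $(\gamma_t)$:*

*(a) Algorithm A satisfies $R_T\le(13+305/d)\,dS$.*

*(b) Algorithm B satisfies $R_T\le(1+Cd^{-2/3})\,dS$, with $C=408e^4+1300$.*

The constants are not optimized.

**Proof.** We first compare (10) with each filter $f^\kappa$. We then find a code that is both accurate and probable.

**Lemma 1.** *Let $(\theta_t)$ be square integrable and independent of $(e_t)$. Let each $f_t^\kappa$ be a convex combination of $y_1,\dots,y_t$ with nonrandom weights. If the codes whose filter agrees with $f$ up to time $T$ have prior mass $\pi_f>0$, then*

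$$R_T(\hat\theta)\le R_T(f)+20\log(1/\pi_f).$$

Applying Stein's formula to exponential weights is the method of [11, 12], and unbiased losses are used for sequential filtering in [13]. Theorem 1 of [12] treats estimators $Ay+b$ with $b=0$ or $Ab=0$. Neither holds here, so we give a proof.

Fix $t$ and condition on $\theta$ and $y_1,\dots,y_{t-1}$. Write $a=1-q_t^\kappa$, $z=y_t-f_t^\kappa$ and $r=r_t^\kappa=\|z\|^2-2da+d$. The mean $\langle\cdot\rangle$ and the covariances below are taken under $\pi_t$, with scalar products for vectors. Put

$$V=\operatorname{Cov}(z,z),\qquad W=\operatorname{Cov}(a,a),\qquad M_t=-\frac1\lambda\log\int e^{-\lambda r}d\pi_{t-1}.$$

The Kullback divergence of $\pi_t$ from $\pi_{t-1}$ is $K=\lambda(M_t-\langle r\rangle)$. All these quantities are $O(d+\max_{s\le t}\|y_s\|^2)$, which justifies the integrations.

The gradient of $r$ in $y_t$ is $2az$. Hence $\operatorname{div}\langle z\rangle=d\langle a\rangle-2\lambda\operatorname{Cov}(az,z)$, and Stein's formula gives

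$$E\|\hat\theta_t-\theta_t\|^2=E\big[\langle r\rangle-V+4\lambda\operatorname{Cov}(az,z)\big].\tag{11}$$

For two independent codes, write $az-a'z'=\frac{a+a'}2(z-z')+\frac{a-a'}2(z+z')$. As $0\le a\le1$, this shows that

$$\operatorname{Cov}(az,z)\le V+\tfrac12\operatorname{Cov}(a,\|z\|^2)=V+\tfrac12\operatorname{Cov}(a,r)+dW.\tag{12}$$

The variable $u=\lambda(r-M_t)$ satisfies $\langle e^u-1-u\rangle=K$. For $s\ge-1$, maximizing over $u$ gives

$$su-(e^u-1-u)\le(1+s)\log(1+s)-s\le s^2.$$

Take $s=3\lambda(a-\langle a\rangle)$ and average:

$$3\lambda^2\operatorname{Cov}(a,r)\le K+9\lambda^2W.\tag{13}$$

It remains to bound $W$. For two fixed codes, $z-z'$ is $(a-a')e_t$ plus a constant vector, so

$$Ee^{-\|z-z'\|^2/2}\le\big(1+(a-a')^2\big)^{-d/2}\le e^{-d(a-a')^2/3}.$$

Thus $\Phi=d(a-a')^2/3-\|z-z'\|^2/2$ has $Ee^\Phi\le1$. The variational formula for the divergence gives

$$\tfrac23dW-V=\int\Phi\,d\pi_t^{\otimes2}\le 2K+\log\int e^\Phi d\pi_{t-1}^{\otimes2}.$$

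By Jensen's inequality the last term has nonpositive expectation. Hence

$$d\,EW\le\tfrac32EV+3EK.\tag{14}$$

Combining (11)–(14),

$$\begin{aligned}E\|\hat\theta_t-\theta_t\|^2&\le E\Big[\langle r\rangle+\tfrac{2}{3\lambda}K-(1-4\lambda)V+10\lambda dW\Big]\\&\le E\Big[\langle r\rangle+\big(\tfrac2{3\lambda}+30\lambda\big)K-(1-19\lambda)V\Big]\le EM_t .\end{aligned}$$

Remove the conditioning and sum over $t$. The lemma follows from

$$\sum_{t\le T}M_t=-\frac1\lambda\log\int e^{-\lambda\sum_{t\le T}r_t^\kappa}\,d\pi\le\sum_{t\le T}r_t^f+\frac1\lambda\log\frac1{\pi_f}.$$

Next we adapt a partition to the memory. Only the roots that meet $[1,T]$ matter.

**Lemma 2.** *Let $0<\varepsilon\le1$. Split a non-singleton interval $J$ whenever $|J|>\varepsilon N_t$ for some $t\in J\cap[1,T]$. The resulting forest has at most $12S/\varepsilon$ cells and $22S/\varepsilon$ nodes.*

Let $\ell$ be the number of roots. As $p_t\ge1/t$ and $T\ge2^{\ell-1}$, we have $\ell\le2S$.

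Suppose $J$ has length $h$ and is split. By (3), every $s$ in the next interval $J+h$ has $N_s<h/\varepsilon+2h\le3h/\varepsilon$. For fixed $h$ these next intervals are disjoint, and all but at most two lie in $[1,T]$. Summing over powers of two $h$, the number $B$ of splits satisfies

$$B\le2\ell+\sum_{s\le T}\ \sum_{h>\varepsilon N_s/3}\frac1h\le2\ell+\frac{6S}\varepsilon\le\frac{10S}\varepsilon .$$

There are $\ell+B$ cells and $\ell+2B$ nodes, which proves the lemma.

A forest with $m$ nodes has prior probability at least $2^{-m}$. For (a), take $\varepsilon=1$. The cell containing $t\le T$ has length at most $N_t$, so (5) gives $R_T(f)\le 12dS+dS$. The penalty in Lemma 1 is at most $20\cdot22S\log2\le305S$. This proves (a).

Part (b) follows from Lemma 1 and the next lemma, with $\varepsilon=d^{-1/3}$. The refinement in its proof is in the spirit of Birman and Solomjak [14].

**Lemma 3.** *In Algorithm B there is a filter $f$ such that*

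$$\log(1/\pi_f)\le65S/\varepsilon,\qquad R_T(f)\le(1+408e^4\varepsilon^2)\,dS.$$

For an interval $J$ meeting $[1,T]$, let $N_J$ be the minimum of $N$ and $v(J)$ the total variation of $x$ on $J\cap[1,T]$.

Cut each such cell $J$ of Lemma 2 into $n_J$ equal pieces. Here $n_J$ is the smallest power of two that is at least $\max(1,v(J)/\varepsilon)$, or $|J|$ if that is smaller. By (8), this adds at most $\sum_J2v(J)/\varepsilon\le8S/\varepsilon$ splits. We now have at most $20S/\varepsilon$ cells and $38S/\varepsilon$ nodes.

Give each new cell $I$ meeting $[1,T]$ the integer $k_I=\lfloor\min_{I\cap[1,T]}x/\varepsilon\rfloor$. By (8), the absolute differences of successive $k_I$ sum to at most $20S/\varepsilon+4S/\varepsilon$. Therefore

$$\log(1/\pi_f)\le(38\log2+20\log3+24\log2)\,S/\varepsilon\le65S/\varepsilon.$$

For $s\in I\cap[1,T]$, the gain satisfies $p_s\le q_s\le e^{2\varepsilon}/N_I$, and $0\le x_s-\varepsilon k_I\le\varepsilon+v(I)$. Let $b$ be the last point of $I\cap[1,T]$. Using (7), (3) and $|I|\le N_I$,

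$$H_s\le b-s+H_b\le|I|+N_b\le3N_I.$$

Now (6) and (9) give

$$R_T(f)-dS\le24e^4d\sum_I\frac{|I|}{N_I}\big(\varepsilon^2+v(I)^2\big).\tag{15}$$

An original cell $J$ is either a singleton or has $|J|/N_J\le\varepsilon$. Hence $\sum_I|I|/N_I\le S+12S$.

If $J$ was cut into singletons, then $v(I)=0$ for all its pieces. Otherwise $n_J\ge v(J)/\varepsilon$, and

$$\sum_{I\subset J}\frac{|I|}{N_I}v(I)^2\le\frac\varepsilon{n_J}v(J)^2\le\varepsilon^2v(J).$$

By (8), the sum in (15) is at most $17\varepsilon^2S$. This proves Lemma 3 and the theorem. ∎

## 5. LOWER BOUNDS FOR THE MEAN SQUARE ERROR

In this section the increments are independent and Gaussian. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 2.**

*(a) If $T\ge18d^{2/3}$, then $\rho(d,T)\ge1+cd^{-2/3}$.*

*(b) For every $d$, $\liminf_{T\to\infty}\rho(d,T)\ge1+2/d$.*

**Proof of (a).** Let $n=\lceil d^{1/3}\rceil+1$, so that $2\le n\le3d^{1/3}$, $d\le n^3$ and $T\ge2n^2$. We let the memory fluctuate between $n$ and $n+1$, and integrate by parts as in the van Trees inequality [15].

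Draw $\theta_1\sim\mathcal N(0,I/\delta)$ with $\delta>0$. For $t\le n$, take $\gamma_t=0$ and $g_t=1/(t+\delta)$. For $t>n$, draw the $g_t$ independently in $[\frac1{n+1},\frac1n]$, from the affine image of the density proportional to $(1-u^2)^4$ on $[-1,1]$. Set

$$\gamma_t^2=\frac{g_t}{1-g_t}-g_{t-1}\ge0 .$$

Given $g$ and $y_1,\dots,y_t$, the law of $\theta_t$ is $\mathcal N(\mu_t,g_tI)$, where

$$\mu_0=0,\qquad\mu_t=\mu_{t-1}+g_t\nu_t,\qquad\nu_t=y_t-\mu_{t-1}.$$

Given $g$, the $\nu_t$ are independent with laws $\mathcal N(0,I/(1-g_t))$. Every estimator satisfies

$$E\|\hat\theta_t-\theta_t\|^2=d\,Eg_t+E\|\hat\theta_t-\mu_t\|^2.\tag{16}$$

**Lemma 4.** *If $t\ge2n$, then $E\|\hat\theta_t-\mu_t\|^2\ge cd/n^3$.*

We may suppose the left side finite. Let $t-n<s\le t$. At fixed $y$, the vector $\nu_s$ does not depend on $g_s$, and for $j\ge s$

$$\frac{\partial\mu_j}{\partial g_s}=\beta_{s,j}\nu_s,\qquad\beta_{s,j}=\prod_{i=s+1}^j(1-g_i).$$

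Let $U_s$ be the derivative in $g_s$ of the joint log-density of the gains and observations up to time $t$. The prior contributes a term of $L^4$ norm at most $Cn^2$. The likelihood contributes

$$\frac12\Big(\|\nu_s\|^2-\frac d{1-g_s}\Big)+\sum_{j=s+1}^t(1-g_j)\beta_{s,j-1}\,\nu_j\cdot\nu_s .$$

Given $g$, this is a sum of at most $n$ centered orthogonal terms, each of variance at most $2d$. It is a quadratic polynomial in Gaussian variables, so by hypercontractivity its $L^4$ norm is at most three times its $L^2$ norm. Since $nd\le n^4$, we get $\|U_s\|_{L^4}\le Cn^2$.

Put $Z=\sum_{t-n<s\le t}U_s\nu_s$. The prior density vanishes at its endpoints, and $\hat\theta_t$ depends only on $y$. Integration by parts in each $g_s$ gives

$$E\big[(\hat\theta_t-\mu_t)\cdot Z\big]=\sum_sE\,\beta_{s,t}\|\nu_s\|^2\ge nd\,(1-1/n)^{n-1}\ge nd/e .$$

The $L^2$ norm of $\nu_s\cdot\nu_{s'}$ is at most $4d$ if $s=s'$, and at most $2\sqrt d$ otherwise. By Hölder's inequality and $n\le3\sqrt d$,

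$$E\|Z\|^2\le Cn^4(nd+n^2\sqrt d)\le Cn^5d.$$

The Cauchy–Schwarz inequality proves the lemma.

At least $T/2$ of the times $t\le T$ satisfy $t\ge2n$, and $\sum_{t\le T}g_t\le n+T/n\le3T/(2n)$. By (16), the prior average of $R_T$ is at least $(1+c/n^2)\,d\,E\sum_{t\le T} g_t$.

Both $1/g_t$ and $N_t$ evolve by the map $N\mapsto1+N/(1+\gamma_t^2N)$, which is 1-Lipschitz. They start at distance $\delta$, so $p_t\le(1+\delta)g_t$. Hence $(1+\delta)\rho(d,T)\ge1+c/n^2$. Let $\delta\to0$. ∎

**Proof of (b).** We use rare jumps. Each costs $d\log T$ to estimate and a further $2\log T$ to notice. The second cost comes from the usual change of measure for detection delays [16].

Suppose that estimators achieve a fixed ratio $\rho$ along a sequence $T\to\infty$. Fix $n\ge1$ and put $L=\lfloor T/(2n+1)\rfloor$. For $b=1,\dots,n$, draw $\tau_b$ independently and uniformly among the integers of $((2b-1)L,2bL]$. Take $\theta_1=0$, $\gamma_t=1$ at these times, and $\gamma_t=0$ elsewhere. Then $S\le(n+1)(1+\log T)$, and this remains true if some jumps are removed.

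**Lemma 5.** *The expected loss on $[\tau_b,\tau_b+L)$ is at least $(d+2-o(1))\log T$.*

Put $j_0=\lceil\log^2T\rceil$. Even if the jump times and $\vartheta=\theta_{(2b-1)L}$ are revealed, the Bayes error at the $j$th step of this interval is $d/(j+1)$. The steps $j_0<j\le L$ therefore contribute at least $(d-o(1))\log T$.

For the first $j_0$ steps, fix $0<\eta<1$ and the value $\zeta\ne0$ of the jump. Put $D=\lfloor2(1-\eta)\log L/\|\zeta\|^2\rfloor$, which is at most $j_0$ for large $T$. For each possible value $s$ of $\tau_b$, consider the event

$$F_s=\Big\{\sum_{t=s}^{s+D-1}\|\hat\theta_t-\vartheta\|^2>\eta^2D\|\zeta\|^2\Big\}.$$

Let $P_0$ be the law with jumps $b,\dots,n$ removed. The total risk under $P_0$ is $O(\log T)$, and each time occurs in at most $D$ of these sums. Markov's inequality gives $\sum_sP_0(F_s)=O(\log T)$.

Let $P_s$ be the law given that jump $b$ occurs at $s$ and equals $\zeta$. The log-likelihood ratio of $P_s$ to $P_0$ on $(\vartheta,y_1,\dots,y_{s+D-1})$ has law $\mathcal N(D\|\zeta\|^2/2,D\|\zeta\|^2)$ under $P_s$. Hence, uniformly in $s$,

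$$P_s(F_s)\le L^{1-\eta/2}P_0(F_s)+o(1).$$

The average over the $L$ values of $s$ tends to zero. Outside $F_s$, the triangle inequality shows that the loss is at least $(1-\eta)^2D\|\zeta\|^2\sim2(1-\eta)^3\log T$. Fatou's lemma in $\zeta$, followed by $\eta\to0$, proves Lemma 5.

The $n$ intervals are disjoint and lie in $[1,T]$, so $\rho\,d(n+1)\ge n(d+2)$. Let $n\to\infty$. ∎

Dimension helps in Theorem 1 because all coordinates share the scalar $\gamma_t$. Suppose instead that the increments have arbitrary unknown deterministic covariances $\Gamma_t$. Define $\rho_{\rm cov}(d,T)$ as before, against the Kalman filter that knows them.

**Theorem 3.** *For all $d$ and $T$, $\rho_{\rm cov}(d,T)\le d+Cd^{1/3}$. For every $d$, $\liminf_{T\to\infty}\rho_{\rm cov}(d,T)\ge d+2$.*

**Proof.** Put $\gamma_t^2=\operatorname{tr}\Gamma_t/d$. Formula (4) and Lemma 1 remain valid, so Algorithm B still has $R_T\le(d+Cd^{1/3})S$. The Kalman error covariances satisfy $\Sigma_1=I$ and $\Sigma_t=\varphi(\Sigma_{t-1}+\Gamma_t)$, where $\varphi(x)=x/(1+x)$. As $\varphi$ is increasing and subadditive, induction gives

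$$\operatorname{tr}\Sigma_t\ge\varphi(\operatorname{tr}\Sigma_{t-1}+\operatorname{tr}\Gamma_t)\ge p_t.$$

This proves the upper bound.

For the lower bound, keep the times $\tau_b$. Take $\Gamma_{\tau_b}=u_bu_b^\top$ with independent $u_b\sim\mathcal N(0,I)$, and $\Gamma_t=0$ elsewhere. Jump $b$ is then $\xi_bu_b$ with $\xi_b\sim\mathcal N(0,1)$.

An observer who knows the $\Gamma_t$ can use the running mean before $\tau_1$. Afterwards, the component along $u_b$ can be averaged since the last jump $\tau_b$, and the other components over the $L$ steps preceding $\tau_b$. The Kalman risk is therefore at most $(d+n)(1+\log T)+dT/L$, also when the last jumps are removed.

Lemma 5 still holds. For the late steps, reveal $\xi_b$ as well: the Bayes error becomes $d/(j+\xi_b^{-2})$, and Fatou's lemma applies. The argument for the early steps is unchanged. Thus $\rho\,(d+n)\ge n(d+2)$, and we let $n\to\infty$. ∎

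**Remark.** The theorem of [1] concerns a single time. For that criterion no bounded factor exists in model (1), by the constrained risk argument of [17].

Suppose $E\|\hat\theta_t-\theta_t\|^2\le\rho\,dp_t$ for $\theta_1=0$ and all $(\gamma_s)$. We show $\rho\ge c(\log t)/d$ for large $t$, and may assume $\rho d\le\sqrt t$. When $\gamma\equiv0$, we have $E\|\hat\theta_t\|^2\le t^{-1/2}$.

Now take $\gamma_t^2=(\log t)/(4d)$ and all other $\gamma_s=0$. Given the jump $\zeta$, the likelihood ratio to the first model has second moment $e^{\|\zeta\|^2}$ under that model. Hence $\|E[\hat\theta_t\mid\zeta]\|^2\le e^{\|\zeta\|^2}t^{-1/2}$. With probability at least $c$, $\|\zeta\|^2$ lies between $\frac18\log t$ and $\frac12\log t$, and the conditional error is then at least $(\|\zeta\|-1)^2$. Since $p_t\le1$, this gives $\rho d\ge c\log t$.

## 6. CONCLUSION

In model (1), knowing the whole sequence of drifts is worth only a bounded factor in cumulative mean square error. For $T\ge18d^{2/3}$ this factor exceeds one by the exact order $d^{-2/3}$. The exponent balances two costs per unit of $S$: learning the gains to relative accuracy $\varepsilon$ costs $1/\varepsilon$, and the remaining inaccuracy costs $d\varepsilon^2$.

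We have not determined the exact price in dimension one, which for long horizons lies between 3 and 318. It also remains open whether a fast algorithm attains $1+O(d^{-2/3})$.

## 7. REFERENCES

[1] J. L. Le Calvez, B. Delyon, A. Juditsky, "An Algorithm for Tracking a Random Walk with Unknown Drift".

[2] O. V. Lepskii, "On a Problem of Adaptive Estimation in Gaussian White Noise", Theory Probab. Appl., vol. 35, 1990.

[3] A. Mazzetto, E. Upfal, "An Adaptive Algorithm for Learning with Unknown Distribution Drift", arXiv:2305.02252.

[4] C. Huang, K. Wang, "A Stability Principle for Learning under Non-Stationarity", arXiv:2310.18304.

[5] D. Baby, Y.-X. Wang, "Online Forecasting of Total-Variation-Bounded Sequences", NeurIPS, 2019.

[6] T. Gafni, G. Iyengar, A. Zeevi, "The Cost of Learning Under Multiple Change Points", arXiv:2602.11406.

[7] A. Tsiamis, G. Pappas, "Online Learning of the Kalman Filter with Logarithmic Regret", arXiv:2002.05141.

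[8] J. de Vilmarest, O. Wintenberger, "Viking: Variational Bayesian Variance Tracking", arXiv:2104.10777.

[9] B. Abélès, J. de Vilmarest, O. Wintenberger, "Adaptive Time Series Forecasting with Markovian Variance Switching", arXiv:2402.14684.

[10] J. Veness, M. White, M. Bowling, A. György, "Partition Tree Weighting", Data Compression Conference, 2013.

[11] G. Leung, A. R. Barron, "Information Theory and Mixing Least-Squares Regressions", IEEE Trans. Inform. Theory, vol. 52, 2006.

[12] A. S. Dalalyan, J. Salmon, "Sharp Oracle Inequalities for Aggregation of Affine Estimators", Ann. Statist., vol. 40, 2012.

[13] T. Moon, T. Weissman, "Universal FIR MMSE Filtering", IEEE Trans. Signal Processing, vol. 57, 2009.

[14] M. Š. Birman, M. Z. Solomjak, "Piecewise-Polynomial Approximations of Functions of the Classes $W_p^\alpha$", Math. USSR Sbornik, vol. 2, 1967.

[15] R. D. Gill, B. Y. Levit, "Applications of the van Trees Inequality: a Bayesian Cramér–Rao Bound", Bernoulli, vol. 1, 1995.

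[16] T. L. Lai, "Information Bounds and Quick Detection of Parameter Changes in Stochastic Systems", IEEE Trans. Inform. Theory, vol. 44, 1998.

[17] L. D. Brown, M. G. Low, "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation", Ann. Statist., vol. 24, 1996.
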